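# Undecidable Graph Filters: The Limits of Interpreting Random Walk Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based graph neural networks compare their input with small trainable graphs, called graph filters, and offer these filters as explanations. An explanation should at least tell us whether any input excites one filter more than another. We determine when this question can be decided for the random walk kernel. With one-hot node labels, it is decidable for walks of length at most 3 and undecidable from length 4. With nonnegative node attributes, it is decidable for length at most 1 and undecidable from length 2. The negative results need only one layer and two filters on the same fixed ring. For unlabeled graphs we prove the opposite: every linear inequality between walk counts can be decided. Our main reduction is sound for arbitrary nonnegative edge weights. As a consequence, linear inequalities between homomorphism densities are undecidable even for a fixed finite set of forests, which strengthens the theorem of Hatami and Norine.

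---

A convolutional filter is easy to interpret because its response is an inner product, so the patch it prefers is the filter itself. Random walk graph neural networks (Nikolentzos and Vazirgiannis 2020) and KerGNNs (Feng et al. 2022) carry this idea to graphs. Their filters are small graphs, and the response is a random walk kernel. A drawing of a trained filter is then read as the structure that the filter detects. For example, Feng et al. relate ring-shaped filters to carbon rings.

Such a reading is a claim about the inputs that excite one filter more than another. The most basic question is whether there is any such input. Equivalently, we ask whether a ReLU unit that receives the difference of two responses can ever fire. This difference is linear in the walk counts of the input. The question therefore also belongs to extremal graph theory: which linear inequalities between numbers of walks hold in all graphs?

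We settle the decidability of this question for every walk length and four standard types of input. **The contributions** are as follows:

1. We prove that comparing two graph filters is undecidable for one-hot labels and for nonnegative attributes. In both cases we find the exact walk length at which undecidability begins.
2. We prove that linear inequalities between densities of forests are undecidable. The proof simulates a probabilistic automaton inside a quadratic form.
3. We give an algorithm that decides all linear inequalities between the walk counts of unlabeled graphs, and show that it cannot be extended to homogeneous polynomial inequalities.

## Related Work

### Explainability

Activation maximization explains a unit by searching for an input that excites it (Erhan et al. 2009), and Yuan et al. (2020) adapted it to graph neural networks (GNNs). Lee, Zhao, and Akoglu (2024) modified the random walk kernel to make learned filters more descriptive. These methods do not certify that an exciting input is absent.

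### Verification of GNNs

Sälzer and Lange (2023) and Benedikt, Lu, and Tan (2024) proved undecidability results for multilayer ReLU networks, the latter using Hilbert's tenth problem. Both use activations at the nodes to test local conditions. Our model has no such activations. Barceló et al. (2025) related activation-free message passing to walk counts.

### Inequalities for Walks and Homomorphisms

Inequalities between walk counts have a long history (Lagarias et al. 1984; Dress and Gutman 2003). Blekherman and Raymond (2022) characterized the pure binomial ones.

For general patterns, Ioannidis and Ramakrishnan (1995) proved that inequalities between homomorphism *counts* are undecidable. Our Lemma 3 and Theorem 3 borrow their idea of storing Diophantine unknowns in counts. Densities have no such integrality. Their undecidability is due to Hatami and Norine (2011), with a weighted version by Blekherman, Raymond, and Wei (2024). Both constructions use patterns with cycles. We know of no earlier undecidability result for densities of forests.

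## Background: Random Walk Kernels

An input $G$ is a finite simple graph with adjacency matrix $A$ and attribute matrix $X\in\mathbb R^{n\times d}$. A graph filter $H$ has a symmetric weight matrix $B$ and an attribute matrix $W$ with $d$ columns. Fix rational weights $\lambda_p>0$, and let $s=\mathrm{vec}(XW^T)$. The $P$-step kernel of Feng et al. (2022) is

$$K(G,H)=\sum_{p=0}^P\lambda_p\,s^T(B\otimes A)^ps=\sum_{p=0}^P\lambda_p\,\langle W^TB^pW,\;X^TA^pX\rangle, \tag{1}$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The number of walks of length $p$ is $w_p=\mathbf 1^TA^p\mathbf 1$.

**Definition 1** (Walk form). *A walk form of length $P$ and dimension $d$ is a function*

$$f(A,X)=\sum_{p=0}^P\langle C_p,X^TA^pX\rangle$$

*with rational symmetric $d\times d$ matrices $C_p$. A counterexample to $f$ is an input with $f<0$.*

The density of a pattern $F$ is $t(F,G)=\hom(F,G)/n^{|V(F)|}$. A symmetric matrix $Q$ is *copositive* if $x^TQx\ge0$ for all $x\ge0$. We use three classical results.

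- **Real arithmetic.** The first-order theory of the real field is decidable (Tarski 1951).
- **Diophantine equations.** There is an integer polynomial $R$ for which it is undecidable, given $a\in\mathbb N$, whether $R(a,x)=0$ has a solution in natural numbers. Solvability of polynomial equations over $\mathbb Z$ is also undecidable (Matiyasevich 1993).
- **Probabilistic automata.** For some constant $\nu$, the following is undecidable (Paz 1971; Blondel and Canterini 2003; Hirvensalo 2007). We are given rational column-stochastic $\nu\times\nu$ matrices $M_1,M_2$, a rational probability vector $\alpha$, and a rational $\beta\in[-1,1]^\nu$. We ask whether some word is *accepted*, meaning $\beta^TM_{a_k}\cdots M_{a_1}\alpha>0$. Here $\beta$ is the indicator of the accepting states minus the cut point.

## Main Results

We first reduce the comparison of filters to walk forms and state the classification. We then describe the two reductions, turn to unlabeled graphs, and draw the consequences for interpretability. All proofs are in the Appendix.

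### Comparing Graph Filters

**Definition 2** (Filter comparison). *Given rational filters $H$ and $H'$, decide whether $K(G,H)\ge K(G,H')$ for every input $G$ of a given attribute type.*

By Equation 1, the difference of two responses is a walk form. The converse holds even when the topology of both filters is prescribed.

**Lemma 1.** *Let $B$ be a rational symmetric matrix with at least $(P+1)d$ distinct eigenvalues, such as the adjacency matrix of a sufficiently long ring. From any walk form $f$ of length $P$ and dimension $d$, one can compute rational filters $H,H'$, both with weight matrix $B$, such that $f=K(\cdot,H)-K(\cdot,H')$.*

**Theorem 1.** *Filter comparison has the following status.*

| Node attributes | Decidable | Undecidable |
|---|---|---|
| Nonnegative vectors | $P\le1$ | $P\ge2$ |
| One-hot labels | $P\le3$ | $P\ge4$ |
| None ($X=\mathbf 1$) | all $P$ | never |
| Arbitrary real vectors | all $P$ | never |

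*The algorithms take $d$ and $P$ as part of the input. Each undecidable case remains undecidable for a fixed $d$, with both filters on the same fixed ring.*

### Undecidability

The first reduction has two useful features. Its counterexamples are very simple, and its valid instances hold for all edge weights.

**Lemma 2.** *There are a constant $d$ and an algorithm that turns each probabilistic automaton as above into a walk form $f$ of length 2 and dimension $d$ with the following properties.*

*a) If some word is accepted, then $f<0$ on a path with nonnegative attributes. The same holds on a path with one added node adjacent to all others.*

*b) Otherwise, $f(A,X)\ge0$ for every symmetric entrywise nonnegative $A$ and every nonnegative $X$.*

The second graph in part a) is a 1-hop subgraph, so the result applies to the default patches of a KerGNN.

One-hot labels are more restrictive. The kernel sees only the two end labels of a walk, and cannot directly impose a condition on the nodes of one label. We instead impose each condition on all nodes, and let auxiliary leaves cancel it where it is unwanted.

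**Lemma 3.** *For some fixed number of labels, it is undecidable whether a walk form of length 4 has a one-hot counterexample. In the reduction, whenever a counterexample exists, there is one that is a tree of depth at most 5.*

### Unlabeled Graphs

Let $T_{a,\ell,b}$ be the path with $\ell$ edges, with $a$ leaves added at one end and $b$ at the other. Its homomorphisms are walks weighted by powers of the two end degrees. Since Lemma 2b allows any nonnegative attributes, we can compute the attributes from degrees.

**Theorem 2.** *There is a fixed finite set $\mathcal T$ of trees $T_{a,\ell,b}$ with $\ell\le4$ for which the following is undecidable. Given integers $c_T$, does*

$$\sum_{T\in\mathcal T}c_T\,\frac{t(T,G)}{t(K_2,G)^{|E(T)|}}\ \ge\ 0$$

*hold for every graph $G$ with an edge? Consequently, linear inequalities between the densities of a fixed finite set of forests, all with the same number of edges, are undecidable.*

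Without attributes the situation is different, because high degrees can be eliminated. For a polynomial $q$, put $f_q(G)=\mathbf 1^Tq(A)\mathbf 1$.

**Lemma 4.** *From $q\in\mathbb Q[x]$ one can compute $D$ with the following property. If $f_q$ has a counterexample, then it has one that is a clique, a star, or a graph of maximum degree at most $D$.*

The bounded-degree case is a linear program, which gives the third row of Theorem 1. Linearity is essential here.

**Theorem 3.** *It is undecidable whether a given homogeneous integer polynomial in $w_0,w_1,w_2,\dots$ is nonnegative on all graphs.*

### Filter Interpretability

**Corollary 1.** *In each undecidable case of Theorem 1:*

*a) No computable function of the two filters bounds the size of the smallest input on which $H'$ responds more strongly than $H$.*

*b) Every sound, recursively axiomatized proof system fails to prove some true statement that $H'$ never responds more strongly than $H$.*

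By Lemma 1, all these instances can have the same filter topology. The drawing of the filters therefore does not determine the answer, and no algorithm can determine it even from all their parameters. These statements concern inputs of unbounded size. If the patch size is capped, exhaustive search applies.

## Conclusion

We have located the boundary between decidable and undecidable comparisons of random walk filters. Undecidability begins at walk lengths used in practice, and it extends to inequalities between forest densities. Linear inequalities between unlabeled walk counts remain decidable. We have not optimized the number of labels, and the least number that gives undecidability is open. We also leave open the decidability of polynomial inequalities between the densities $w_p/n^{p+1}$ of unlabeled paths.

## Appendix: Proofs

### Proof of Lemma 1

Choose a rational vector $u$ such that the vectors $B^iu$, $0\le i<(P+1)d$, are independent. Let $U$ have columns $B^{(P+1)j}u$ for $0\le j<d$. The columns of $U,BU,\dots,B^PU$ are independent, so we can solve $U^TB^pV=C_p/(4\lambda_p)$ for $V$, simultaneously for all $p$. With $W=U+V$ and $W'=U-V$,

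$$W^TB^pW-W'^TB^pW'=2(U^TB^pV+V^TB^pU)=C_p/\lambda_p.$$

Now apply Equation 1. ∎

### Proof of Lemma 2

**Phases.** Messages travel both ways along an edge, so we mark time modulo 3. Let $e_j$, $j\in\mathbb Z_3$, be the standard basis of $\mathbb R^3$. On $\mathbb R^{3\nu}$, define

$$N_{(a,j)}=M_a\otimes e_{j+1}e_j^T,\qquad \bar\alpha=\alpha\otimes e_0,\qquad \bar\beta=\beta\otimes\mathbf 1 .$$

Add two letters, *drop* and *stop*, with $N_{\rm drop}=N_{\rm stop}=0$. There are now eight letters. Any product of their matrices maps $\bar\alpha$ to zero or to a vector $(M_{a_k}\cdots M_{a_1}\alpha)\otimes e_j$.

**The form.** The attributes of a node $v$ are a vector $Y_b(v)\in\mathbb R_{\ge0}^{3\nu}$ for each letter $b$, and nonnegative scalars $s,y',\sigma,\tau,g$. Write $|Y|$ for the sum of the entries of $Y$. Put $y=y'+\sum_{b\ne{\rm drop}}|Y_b|$, and define the residuals

$$
\begin{aligned}
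r_1(v)&=\sum_bY_b(v)-s(v)\bar\alpha-\tfrac14\sum_uA_{vu}\sum_bN_bY_b(u),\\
r_2(v)&=(Ay)(v)+\sigma(v)-2y(v)-\tau(v),\\
r_3(v)&=g(v)-\bar\beta^TY_{\rm stop}(v).
\end{aligned}
$$

The penalty at $v$ is

$$\pi(v)=\|r_1(v)\|_2^2+r_2(v)^2+r_3(v)^2+y(v)\tau(v)+\sum_{b\ne b'}|Y_b(v)|\,|Y_{b'}(v)|.$$

Let $\Pi=\sum_v\pi(v)$, $c=14+3\nu$, and

$$f=(2c+2)^2\,\Pi-\|g\|^2 .$$

Each residual coordinate is a linear combination of columns of $X$ and $AX$. Hence $f$ is a walk form of length 2 and fixed dimension.

**Part a).** Let $a_1\cdots a_k$ be accepted. Put $x_i=4^{-i}(M_{a_i}\cdots M_{a_1}\alpha)\otimes e_{i\bmod 3}$ for $0\le i\le k$, and $x_i=0$ for $i>k$.

Take a path $v_0,\dots,v_k$. Node $v_i$ stores $x_i+x_{i+2}$ under the letter $(a_{i+1},i\bmod3)$ if $i<k$, and under *stop* if $i=k$. Its other vectors are zero. Its letter annihilates $x_{i+2}$, so $\frac14\sum_bN_bY_b(v_i)=x_{i+1}$. Taking $s$ to be the indicator of $v_0$ gives $r_1=0$.

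Choose $y'$ so that $y=2$ everywhere, and set $\tau=0$ and $\sigma=2y-Ay\ge0$. Let $g(v_k)=\bar\beta^Tx_k>0$, and $g=0$ elsewhere. Then $\Pi=0$ and $f<0$.

An added node adjacent to the whole path stores the vector it receives under *drop*. It has $\tau=Ay$, and all its other attributes are zero. This keeps $\Pi=0$.

**Part b).** Let $\mathcal C$ be the convex cone generated by $\bar\alpha$ and its images under products of the $N_b$. No word is accepted, so $\bar\beta^Tz\le0$ for all $z\in\mathcal C$. Define $\rho(x)=\inf_{z\in\mathcal C}\|x-z\|_1$. This function is subadditive and positively homogeneous. Each $N_b$ preserves $\mathcal C$ and does not increase the $\ell_1$ norm, so

$$\rho(x)\le\|x\|_1,\qquad \rho(N_bx)\le\rho(x),\qquad \bar\beta^Tx\le\rho(x).$$

Put $\delta(v)=\sum_{b\ne{\rm drop}}\rho(Y_b(v))$. Then $0\le\delta\le y$.

At each node, all the vectors $Y_b(v)$ except a largest one satisfy $|Y_b(v)|\le\sqrt{\pi(v)}$. Thus $\delta(v)\le\rho\big(\sum_bY_b(v)\big)+14\sqrt{\pi(v)}$. The definition of $r_1$ now gives the pointwise inequality

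$$\delta\le\tfrac14A\delta+c\sqrt\pi. \tag{2}$$

The norm of $A$ may be arbitrarily large, so we apply the Schur test with weight $y$. For $u,v$ in the support of $y$,

$$2\delta(u)\delta(v)\le\delta(u)^2\frac{y(v)}{y(u)}+\delta(v)^2\frac{y(u)}{y(v)}.$$

Using $Ay\le2y+\tau+\sqrt\pi$ and $\delta^2/y\le\delta\le y$, we obtain

$$\delta^TA\delta\le\sum_{v:\,y(v)>0}\frac{\delta(v)^2}{y(v)}(Ay)(v)\le2\|\delta\|^2+\Pi+\|\delta\|\sqrt\Pi .$$

Taking the inner product of Equation 2 with $\delta$ therefore yields

$$\|\delta\|^2\le\tfrac12\Pi+\left(2c+\tfrac12\right)\|\delta\|\sqrt\Pi .$$

Hence $\|\delta\|\le(2c+1)\sqrt\Pi$. Finally, $0\le g\le\delta+\sqrt\pi$, so $\|g\|\le(2c+2)\sqrt\Pi$ and $f\ge0$. ∎

### Proof of Theorem 2

Take $f$ and $d$ from Lemma 2. For $1\le j\le d$, let $L_j$ be the Lagrange polynomial on $\{0,\dots,d+4\}$ that equals 1 at $j+4$ and 0 at the other points. For a graph with average degree $\bar d>0$, define

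$$\bar A=A/\bar d,\qquad x=\bar A\mathbf 1,\qquad X_{vj}=L_j(x_v)^4,\qquad \Phi(G)=\tfrac1n f(\bar A,\bar AX).$$

With entrywise powers of $x$,

$$\tfrac1n(x^a)^T\bar A^\ell x^b=\frac{t(T_{a,\ell,b},G)}{t(K_2,G)^{a+\ell+b}} .$$

So $\Phi$ has the form in the theorem, after clearing denominators, with $2\le\ell\le4$ and $a,b\le4(d+4)$. If no word is accepted, Lemma 2b gives $\Phi\ge0$.

Otherwise, fix a path with adjacency matrix $A$ and attributes $Z\ge0$ such that $f(A,Z)<0$. The density formula defines $\Phi$ on every bounded symmetric function $\mathcal W:[0,1]^2\to[0,\infty)$ with positive integral. In that setting $\bar A$ becomes the integral operator $\bar{\mathcal W}=\mathcal W/\iint\mathcal W$.

For small $h>0$, choose the following disjoint subsets of $[0,1]$:

- a set $I_v$ of measure $h^3$ for each node $v$ of the path;
- sets $S_1,\dots,S_d$ of measure $h^3$;
- sets $R$ and $R'$ of measures $1/2$ and $1/4$.

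Define $\mathcal W$ symmetrically by

$$
\mathcal W=\begin{cases}h^{-3}A_{uv}&\text{on }I_u\times I_v,\\ h^{-2}Z_{vj}&\text{on }I_v\times S_j,\\ 2(j+4)&\text{on }S_j\times R,\\ 16&\text{on }R'\times R',\end{cases}
$$

and $\mathcal W=0$ elsewhere. Then $\iint\mathcal W=1+O(h^3)$.

The normalized degree is $j+4+O(h)$ on $S_j$. Off the sets $S_j$, it is within $O(h)$ of $\{0,1,2,4\}$. Degrees are bounded, so $\bar{\mathcal W}$ has bounded operator norm. The attribute $X_j$ equals $1+O(h)$ on $S_j$ and $O(h^4)$ elsewhere. Consequently $Y_j=\bar{\mathcal W}X_j$ equals $hZ_{vj}+O(h^2)$ on $I_v$, and $O(h^3)$ off the sets $I_v$.

For a vector $z$ on the path, let $\hat z$ equal $h^{-3/2}z_v$ on $I_v$ and zero elsewhere. The map $z\mapsto\hat z$ is an isometry into $L^2$, and

$$\|h^{-5/2}Y_j-\hat Z_j\|_2=O(h^{1/2}),\qquad \|\bar{\mathcal W}\hat z-\widehat{Az}\|_2=O(h).$$

The main error in the second estimate has size $O(h^{-1/2})$ on the sets $S_j$, whose measure is $h^3$. It follows that $h^{-5}\langle Y_i,\bar{\mathcal W}^pY_j\rangle\to(Z^TA^pZ)_{ij}$ for $p\le2$. Hence $h^{-5}\Phi(\mathcal W)\to f(A,Z)<0$.

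Fix $h$ with $\Phi(\mathcal W)<0$. Scaling $\mathcal W$ into $[0,1]$ does not change $\Phi$. The densities of such a function are limits of densities of finite graphs (Lovász and Szegedy 2006), so some graph has $\Phi<0$.

For the last assertion, multiply $\Phi$ by a fixed power of $t(K_2,G)$. Each tree becomes its disjoint union with a matching. ∎

### Proof of Lemma 3

Start from the equation $R(a,x)=0$, and introduce unknowns for intermediate values and copies. We obtain a system over $\mathbb N$ in unknowns $x_1,\dots,x_N$. It consists of linear equations and products $x_ix_j=x_l$, with no unknown occurring twice among the products. Only one constant term depends on $a$.

**Labels and rules.** The labels form a rooted tree. The *main* labels are the root $o$, its children $u_1,\dots,u_N$, and a child $t_i$ of $u_i$ for each product $x_ix_j=x_l$. Let $X_\gamma$ be the indicator vector of label $\gamma$. Let $\mathrm{ch}(\gamma)$ be the set of all child labels of $\gamma$, including those added below, and put

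$$E_\gamma=AX_\gamma-\sum_{\gamma'\in\mathrm{ch}(\gamma)}X_{\gamma'}.$$

Each rule $k$ has a vector $\ell_k$ and a *scope*, which is the set of labels where $\ell_k$ should vanish.

| One rule for each | $\ell_k$ | Scope |
|---|---|---|
| equation $\sum_i\alpha_ix_i=\alpha_0$ | $\sum_i\alpha_iAX_{u_i}-\alpha_0X_o$ | $\{o\}$ |
| product $x_ix_j=x_l$ | $A^2X_{u_j}-AX_{t_i}$ | $\{u_i\}$ |
| product $x_ix_j=x_l$ | $A^2X_{t_i}-AX_{u_l}$ | $\{o\}$ |
| $\gamma\in\{o,u_1,\dots,u_N\}$ | $E_\gamma$ | $\mathrm{ch}(\gamma)$ |

We add *slack* labels in order of increasing depth. Each label $\gamma$ of depth at most 4 receives children $\gamma k^+$ and $\gamma k^-$ for every rule $k$ whose scope omits $\gamma$. Define

$$r_k=\ell_k+\sum_\gamma\left(E_{\gamma k^+}-2E_{\gamma k^-}\right).$$

An edge is *illegal* unless its end labels are a parent and its child. Let $b(v)$ count the illegal edges at $v$, and put

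$$\pi(v)=b(v)+\sum_kr_k(v)^2,\qquad f=3\sum_v\pi(v)-X_o^TX_o .$$

Each $r_k$ is an integer combination of columns of $X$, $AX$ and $A^2X$. So $f$ is a walk form of length 4 with a fixed set of labels.

**A solution gives a counterexample.** Take a root labeled $o$ with $x_i$ children labeled $u_i$, for each $i$. For each product $x_ix_j=x_l$, give every $u_i$-node $x_j$ children labeled $t_i$. In any rooted tree that follows the label tree, $E_\gamma(v)$ counts the children of $v$ labeled $\gamma$. All residuals therefore vanish within their scopes.

Process the nodes by increasing depth, adding children with slack labels. A new child of $v$ changes no residual at any other existing node. It changes $r_k(v)$ by $+1$ if its label ends in $k^+$, and by $-2$ if it ends in $k^-$. If $v$ has label $\gamma$ and $\ell_k$ contains $A^2X_\gamma$, every new child adds a further $+1$. At most one rule has this extra term, and its scope omits $\gamma$.

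First cancel the other residuals at $v$, using steps $+1$ and $-2$. Then cancel the exceptional residual, using steps $+2$ and $-1$. Residuals within their scopes stay zero. At depth 5 all $\ell_k$ vanish, because main labels have depth at most 2. The process thus ends with a tree on which $f=-1$.

**Without a solution, $f\ge0$.** Call $v$ *clean* if $\pi(v)=0$. Suppose the label of $v$ is in the scope of $k$. Then it is not adjacent in the label tree to a slack label of rule $k$, so $|r_k(v)-\ell_k(v)|\le2b(v)$. In particular, clean nodes obey their rules.

If the label of $v$ lies in $\mathrm{ch}(\gamma)$ with $\gamma\in\{o,u_1,\dots,u_N\}$, then integrality gives

$$(AX_\gamma)(v)=1\ \text{ if $v$ is clean},\qquad (AX_\gamma)(v)\le3\pi(v)\ \text{ otherwise}. \tag{3}$$

Let $z$ have label $o$. Consider three groups of nodes: $z$ itself, its neighbors, and the neighbors of its neighbors labeled $u_1,\dots,u_N$. Suppose all are clean, and put $x_i=(AX_{u_i})(z)$. The linear equations hold.

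Now consider a product $x_ix_j=x_l$. The only $o$-neighbor of a $u_i$-neighbor $v$ of $z$ is $z$, and no other neighbor of $v$ is adjacent to label $u_j$. Hence $(AX_{t_i})(v)=(A^2X_{u_j})(v)=x_j$. Among the neighbors of $z$, only those labeled $u_i$ can be adjacent to label $t_i$. So $x_l=(A^2X_{t_i})(z)=x_ix_j$. We have found a solution, which is a contradiction.

Charge $z$ to an unclean node $v$ in the first group that contains one. The label of $v$ has depth 0, 1 or 2 according to the group. By Equation 3, $v$ receives at most $3\pi(v)$ charges. For depth 2, this uses that each clean intermediate node has exactly one $o$-neighbor. Thus $X_o^TX_o\le3\sum_v\pi(v)$. ∎

### Proof of Lemma 4

If $q$ has a negative leading coefficient, a large clique is a counterexample. So assume that $q$ is monic and that no star $K_{1,s}$, $s\ge0$, is a counterexample. If $\deg q\le1$, then $f_q\ge0$ everywhere. Let $\deg q\ge2$.

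**A decomposition.** Define

$$\delta_j=w_{2j+1}-2w_{2j}+w_{2j-1}=(A\mathbf 1-\mathbf 1)^TA^{2j-1}(A\mathbf 1-\mathbf 1).$$

This counts the walks $v_0\cdots v_{2j+1}$ with $v_0\ne v_2$ and $v_{2j-1}\ne v_{2j+1}$. On $K_{1,s}$ we have $w_{2j}=(s+1)s^j$ and $w_{2j+1}=2s^{j+1}$, so $\delta_j=0$.

If $\deg q=2k+1$, eliminating odd powers from the top gives

$$f_q=\sum_{j=1}^ka_j\delta_j+f_b,$$

where $a_k=1$ and the polynomial $b$ has no odd power other than $x$. If $\deg q$ is even, take $b=q$ and an empty sum. In either case, if $\deg b\ge2$, then $\deg b=2m$ is even. Its leading coefficient $b_{2m}$ is positive, because large stars are not counterexamples.

Let $G$ be a connected counterexample with the fewest edges. For a nonempty edge set $F$, let $\Delta$ denote the decrease of a quantity when $F$ is deleted. Since $f_q$ is additive over components, minimality gives $\Delta f_q<0$. Below, $C$ and $C'$ are constants computable from $q$.

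**The odd part.** Suppose $k\ge1$, and let $T=3+\lceil2\sum_{j<k}|a_j|\rceil$. Among the walks counted by $\delta_j$ that use $F$, let $h_j$ be the number with an interior node of degree at least $T$. At most $2(2j+1)T^{2j}|F|$ have no such node.

At the first such node $v_i$, insert a detour $v_i\,u\,v_i$ with $u\notin\{v_{i-1},v_{i+1}\}$. This preserves the two end conditions, and the result determines both $u$ and the original walk. Hence $h_{j+1}\ge(T-2)h_j$, and

$$\sum_ja_j\Delta\delta_j\ge\tfrac12\Delta\delta_k-C|F|\ge-C|F|. \tag{4}$$

**Case $\deg b\le1$.** Here $k\ge1$. Let $v$ have maximum degree. Since $G$ is not a star, $v$ has a neighbor $u$ that is not a leaf. Take $F=\{uv\}$. Walks whose interior alternates between $v$ and $u$ give $\Delta\delta_k\ge\deg v-1$. Also $|\Delta f_b|=2|b_1|$. Equation 4 and $\Delta f_q<0$ now bound $\deg v$.

**Case $\deg b=2m\ge2$.** Let $\lambda\ge1$ be the spectral radius, $\phi>0$ the Perron vector, and $x_i=A^i\mathbf 1$. The number $\lambda^{-i}\phi^Tx_i$ does not depend on $i$. Averaging with weights $\phi$ gives a node $v$ with

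$$\sum_{i=0}^{2m}\lambda^{-i}x_i(v)\le(2m+1)\lambda^{-m}x_m(v).$$

Let $F$ consist of the edges at $v$. Then $\Delta w_0=0$ and $\Delta w_{2m}\ge x_m(v)^2$. For $1\le p<2m$,

$$\Delta w_p\le\sum_{i=0}^px_i(v)x_{p-i}(v)\le(2m+1)^3\lambda^{-1}x_m(v)^2 .$$

This also bounds $|F|=\Delta w_1/2$. Together with Equation 4, when the odd part is present, we obtain

$$0>\Delta f_q\ge(b_{2m}-C'/\lambda)\,x_m(v)^2 .$$

So $\lambda<C'/b_{2m}$. The maximum degree is at most $\lambda^2$. ∎

### Proof of Theorem 1

The undecidable cases follow from Lemmas 1–3, padding with zero matrices for larger $P$. For the other cases, we decide whether a walk form $f$ has a counterexample. We may assume that its coefficients are integers.

We twice use the standard fact that every finite multigraph has a finite simple cover. Orient its edges and number them $1,\dots,m$. For the $i$-th edge $uv$, join $(u,s)$ to $(v,s+i)$ for all $s\in\mathbb Z_{2m+1}$.

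**Real attributes.** Put $C(\lambda)=\sum_pC_p\lambda^p$. For an orthonormal basis of eigenvectors $\phi_i$ of $A$ with eigenvalues $\theta_i$, we have $f=\sum_i(X^T\phi_i)^TC(\theta_i)(X^T\phi_i)$. Graph eigenvalues are dense in $\mathbb R$, as Cartesian products of cycles show. So $f\ge0$ everywhere exactly when $C(\lambda)$ is positive semidefinite for all real $\lambda$. Tarski's theorem decides this.

**Nonnegative attributes, $P\le1$.** Single nodes show that $C_0$ must be copositive. Large complete bipartite graphs, with one unit attribute vector on each side, show that $C_1$ must be entrywise nonnegative. These two decidable conditions are also sufficient.

**No attributes.** On cliques and on stars, $f_q$ is a polynomial in the size, so both families can be checked. By Lemma 4, it remains to treat maximum degree at most $D$.

A *type* is a vector $t\in\{0,\dots,D^P\}^{P+1}$ with $t_0=1$. A *profile* is a type $t$ with at most $D$ half-edges, each pointing to a type $t'$. We require $t_{i+1}=\sum t'_i$ for $i<P$, where the sum is over the half-edges. A multiset of profiles is *balanced* if, for all $t,t'$, equally many half-edges point from $t$ to $t'$ and from $t'$ to $t$.

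A graph gives a balanced multiset, with $t_i=(A^i\mathbf 1)(v)$. Conversely, double a balanced multiset, pair its half-edges, and take a simple cover. Induction on $i$ shows that $(A^i\mathbf 1)(v)=t_i$ at every node of type $t$. Both balance and $f_q$ are linear in the multiplicities of the finitely many profiles. Linear programming therefore decides whether $f_q<0$ is possible.

**One-hot labels, $P\le3$.** If $C_3$ has a negative entry, a large complete bipartite graph is a counterexample. Assume $C_3\ge0$ entrywise.

*Step 1: separating nodes from edges.* Let $c(v)$ be the label of $v$, and let $z(v)\in\mathbb N^d$ count its neighbors by label. The length-3 term is $\sum z(u)^TC_3z(v)$, summed over ordered adjacent pairs. With $e_i$ the unit vectors, define

$$\kappa(uv)=2\,(z(u)-e_{c(v)})^TC_3\,(z(v)-e_{c(u)})\in\mathbb N .$$

Expanding the product gives

$$f=\sum_v\varphi_{c(v)}(z(v))+\sum_{uv\in E}\kappa(uv),$$

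$$\varphi_c(z)=e_c^TC_0e_c+e_c^TC_1z+z^TC_2z+(2\,\mathbf 1^Tz-1)\,e_c^TC_3z .$$

Each $\varphi_c$ is quadratic, and $\kappa=0$ on edges at leaves.

*Step 2: finitely many types.* Put $L=1+2\max_{i,j}|\varphi_i(e_j)|$. The *type* of $v$ is now its label together with $z(v)$, truncated coordinatewise at $L+1$. Since $C_3$ has nonnegative integer entries, $\min(\kappa(uv),L)$ is a function $\bar\kappa$ of the two end types. Set $\bar\kappa=0$ on pairs of types that cannot be adjacent.

A *profile* is a type $t$ and a vector $n$ that counts half-edges pointing to each type, consistently with the truncated counts in $t$. Let $c$ be the label in $t$, and let $z(n)$ be the label counts of $n$. The cost of the profile is the quadratic polynomial

$$\psi_t(n)=\varphi_c(z(n))+\tfrac12\sum_{t'}n_{t'}\bar\kappa(t,t').$$

For a multiset of profiles, let $N_{tt'}$ count the half-edges from $t$ to $t'$. Define

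$$\Theta=\text{total cost}+L\sum_{\{t,t'\}}|N_{tt'}-N_{t't}| .$$

We claim that a counterexample exists exactly when some multiset has $\Theta<0$. The profiles of a graph satisfy $\Theta\le f$. Conversely, double a multiset with $\Theta<0$ and pair as many half-edges as possible. Undo each pair with $\bar\kappa=L$. Complete every unpaired half-edge with a new leaf of the required label, and take a simple cover. Each leaf costs at most $L/2$, and each paired edge has $\kappa=\bar\kappa$. Thus $f<0$.

*Step 3: a finite linear program.* This step uses a recession argument familiar from integer quadratic programming (Del Pia, Dey, and Molinaro 2017). For each type $t$, the consistent vectors $n$ form finitely many pieces $n_0+\mathbb N^S$, where $S$ is a set of coordinates. On one piece, write

$$\psi_t(n_0+s)=s^TQs+\ell(s)+\text{const},$$

with $Q$ symmetric and $\ell$ linear. If $Q$ is not copositive, a single large profile has $\Theta<0$. Assume that every such $Q$ is copositive.

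Removing one half-edge changes the imbalance term of $\Theta$ by at most $L$. We may therefore restrict to profiles that satisfy

$$\psi_t(n_0+s)-\psi_t(n_0+s-e_i)\le L\qquad\text{for all }i\in S',$$

where $S'$ is the support of $s$. For each $S'\subseteq S$, these inequalities define a rational polyhedron in $\mathbb R_{\ge0}^{S'}$. Its recession cone consists of the vectors $r\in\mathbb R_{\ge0}^{S'}$ with $(Qr)_i\le0$ for all $i\in S'$.

For such an $r$, copositivity forces $r^TQr=0$. Then $r$ minimizes the quadratic form on the orthant, so $Qr\ge0$. Hence $(Qr)_i=0$ for all $i\in S'$. Adding $r$ to any $s$ supported in $S'$ therefore changes the cost by exactly $\ell(r)$.

The integer points of a rational polyhedron are a finite set of base points plus the nonnegative integer combinations of finitely many recession vectors. All of these are computable (Schrijver 1986, Chapter 16). Discard the polyhedra with no integer point.

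Treat each recession vector $r$ as an additional profile, with half-edges $r$ and cost $\ell(r)$. Linear programming decides whether some nonnegative combination of these finitely many base and additional profiles has $\Theta<0$. Every restricted multiset with $\Theta<0$ gives such a combination. Conversely, multiply an integer combination by a large integer, and attach the recession vectors of each polyhedron to one extra base profile. The extra profiles change $\Theta$ by a bounded amount, so it stays negative. ∎

### Proof of Theorem 3

It is undecidable whether a symmetric integer polynomial $R(x_1,\dots,x_k)$ vanishes at distinct positive integers. To see this, replace each integer unknown of a Diophantine equation by $x_i-2x_{i'}$ with fresh variables, and multiply over all permutations of the variables.

For a graph $G$, let $\mathcal S$ be the multiset of numbers $s\ge1$ given by its components $K_{1,s}$. Put $m_j=\sum_{s\in\mathcal S}s^j$. The sum

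$$\sum_{x\in\mathcal S^k}\ \prod_ix_i\prod_{i<j}(x_i-x_j)^2\,\big(R(x)^2-1\big)$$

equals $\Psi(m_1,\dots,m_N)$ for a computable form $\Psi$ of degree $k$. It is nonnegative if $R$ has no zero of the required kind. It is negative on the union of $k$ stars given by such a zero.

Put $\tilde m_j=w_{2j-1}/2$ and $J=2N-1$, and take $\delta_J$ from the proof of Lemma 4. On star forests, $\tilde m=m$ and $\delta_J=0$.

In a component that is not a star, every non-leaf $v$ has a non-leaf neighbor. Walks that make $J-1$ detours from $v$ and then move to this neighbor give

$$\delta_J\ge\sum_{\deg v\ge2}(\deg v-1)(\deg v)^{J-1}\ge\tfrac14\sum_v(\deg v)^J .$$

The last step uses that there are at most $\sum_{\deg v\ge2}\deg v$ leaves. Since $w_p\le\sum_v(\deg v)^p$ (Fiol and Garriga 2009), every graph satisfies $0\le\tilde m_j-m_j\le2\delta_J$ for $j\le N$.

Hence, for a computable $C$, the homogeneous polynomial

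$$\Psi(\tilde m)+C\,\delta_J\Big(\sum_j\tilde m_j\Big)^{k-1}$$

is at least $\Psi(m)$, with equality on star forests. It is therefore nonnegative on all graphs exactly when $R$ has no zero at distinct positive integers. Clearing denominators completes the proof. ∎

### Proof of Corollary 1

For each number of nodes, the existence of a counterexample is decidable by finite search and Tarski's theorem. A computable size bound would thus decide filter comparison, which proves a).

The same search enumerates all false instances. If a sound, recursively axiomatized system proved all true instances, those would be enumerable too, and the problem would be decidable. This proves b). ∎
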